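# Smoothed Analysis of Reinforcement Learning with Multinomial Logistic Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes whose transitions follow a multinomial logistic model with an unknown $d$-dimensional transition core. The worst-case regret over $K$ episodes grows as $\sqrt K$. We show that this rate is not generic. An adversary chooses the reachable states, the rewards, the features and the core. The features and the core are then perturbed once by Gaussian noise of size $\sigma$. We give an algorithm whose regret, with probability $1-\delta$ over the perturbation, is polylogarithmic in $K$ and polynomial in $d$, the horizon, $1/\sigma$, $1/\delta$ and a curvature constant. The bound does not depend on the number of states. The rewards are not perturbed, and no gap, margin or coverage condition is assumed. The algorithm does not know $\sigma$ and keeps a $\sqrt K$ guarantee on every instance. Perturbing only the features, or only the core, leaves the regret at $\Omega(\sqrt K)$.

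## 1 Introduction

Function approximation lets a reinforcement learning (RL) agent learn in state spaces far too large to visit. Hwang and Oh (2023) introduced the multinomial logistic (MNL) transition model for this purpose. They proved a regret bound of order $d\sqrt K$ in the dimension and the number of episodes, and conjectured that it is optimal. Later work sharpened the other factors and proved lower bounds of the same order.

The hard instances behind such lower bounds are delicate: two courses of action differ in value by about $1/\sqrt K$. In a small MDP one expects a little noise to remove these near-ties. In a large MDP this argument fails. Exponentially many policies compete, and noise spread over many states averages out. It is therefore unclear whether $\sqrt K$ is the typical cost of learning with function approximation.

Smoothed analysis (Spielman and Teng, 2004) addresses questions of this kind by perturbing a worst-case input. An unconstrained perturbation makes no sense for a linear transition model, because the perturbed probabilities no longer sum to one. The point of Hwang and Oh's model is that every feature map and every core define a valid MDP. This lets us ask:

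*Does the $\sqrt K$ barrier survive a small random perturbation of the transition model when the state space is arbitrarily large?*

We show that it does not. Our contributions are as follows.

- We prove that the smoothed regret of MNL MDPs is polylogarithmic in $K$, with no dependence on the number of states (Theorem 1). To our knowledge, this is the first such bound for RL with function approximation that requires only a one-time perturbation of the transition model.
- We show that the features and the core must both be perturbed (Proposition 1). In particular, independent noise on every transition logit is not enough.
- We give an algorithm, QB-MNL, based on value iteration with a self-tuned quadratic bonus. On every instance its regret is controlled by a condition number (Theorem 2).
- We prove that the smoothed condition number is polynomial (Theorem 3). The proof rests on a dichotomy that holds at every probability scale. Near-optimal policies either spread over enough transitions to reveal every direction of the core, or concentrate on so few that the noise separates them.

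### 1.1 Related Work

For MNL transitions with step-dependent cores, Li et al. (2024) obtain regret $\tilde O(dH^2\sqrt K)$ plus a lower-order curvature term. Park et al. (2024) prove a lower bound of $\Omega(dH^{3/2}\sqrt K)$. Boudart et al. (2026) give matching variance-aware bounds, whose worst-case order in $K$ is again $\sqrt K$.

Faster rates with function approximation are known under further assumptions. These include a minimum gap (He et al., 2021), a gap together with diverse optimal features (Papini et al., 2021), and stability conditions (Duan and Wainwright, 2024). Our condition number is related to these stability conditions and to the experimental-design complexities of Fiez et al. (2019) and Wagenmaker and Jamieson (2022). Our main work is to prove that it is small.

Smooth priors give $\log^2K$ Bayes regret in multi-armed bandits (Lai, 1987; Atsidakou et al., 2023), but not in linear bandits on the sphere (Rusmevichientong and Tsitsiklis, 2010). Kannan et al. (2018) study contextual bandits whose features receive fresh noise in every round. Here the noise is drawn once and is visible to the planner, so a policy can avoid the diversity it creates.

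## 2 Preliminaries

### 2.1 Notations

We write $\|v\|$ for the Euclidean norm, $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$, and $\mathbf e_i$ for the standard basis vectors. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.2 Problem Formulation

Each of $K$ episodes starts at a fixed state $s_1$ and lasts $H$ steps. The step index is part of the state. Any episodic MDP takes this form after its states are copied once per step. Each state has at most $A$ actions. Rewards are known and lie in $[0,1/H]$, so values lie in $[0,1]$. For rewards in $[0,1]$, multiply our bounds by $H$.

A *pair* $x=(s,a)$ has a known set of at most $\mathcal U$ reachable states. For each reachable $s'$ we call $e=(s,a,s')$ an *edge* and write $e\in x$. Let $\mathcal E$ be the set of edges accessible from $s_1$. However large the state space is,
$$N:=|\mathcal E|\le H(A\,\mathcal U)^H .$$

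**Assumption 1 (MNL transition model).** There are known features $\varphi_e\in\mathbb R^d$, with $d\ge2$, and an unknown core $\theta^*\in\mathbb R^d$. At pair $x$, the edge $e\in x$ is taken with probability
$$p_e=\frac{\exp(\varphi_e^\top\theta^*)}{\sum_{f\in x}\exp(\varphi_f^\top\theta^*)}.$$

**Assumption 2 (Boundedness).** For known $L,B\ge1$, we have $\max_e\|\varphi_e\|\le L$ and $\|\theta^*\|\le B$.

We put $\kappa=\exp(-2LB)$. Unlike the constant of the same name in Hwang and Oh (2023), it does not shrink with $\mathcal U$.

Policies are deterministic and Markov, and ties are broken by a fixed order. Let $V^\pi_\theta$ be the value of $\pi$ from $s_1$ under the core $\theta$. Let $\mathbf C_\theta(x)$ be the covariance of the feature of the edge taken at $x$. The Fisher information of one episode is
$$\mathbf I_\theta(\pi)=\mathbb E^\pi_\theta\sum_{h=1}^H\mathbf C_\theta(x_h).$$
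We omit $\theta$ when it equals $\theta^*$, and $\nabla$ denotes the gradient in $\theta$. With $\pi^*$ the optimal policy, set
$$\Delta(\pi)=V^{\pi^*}-V^\pi,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k).$$

### 2.3 Worst-Case Transition Model vs. Smoothed Transition Model

**Definition 1 (Smoothed instance).** An adversary chooses the reachable sets, the rewards, base features $\bar\varphi_e$ and a base core $\bar\theta$. For $\sigma\in(0,1]$, the $\sigma$-smoothed instance has independent
$$\varphi_e\sim\mathcal N(\bar\varphi_e,\sigma^2I_d),\qquad\theta^*\sim\mathcal N(\bar\theta,\sigma^2I_d).$$
These are drawn once, before the first episode. The learner sees the $\varphi_e$.

Suppose the base instance satisfies Assumption 2 with $L/2$ and $B/2$, and $\sigma\le c/\sqrt{d+\log(N/\delta)}$. Then the smoothed instance satisfies Assumption 2 except with probability $\delta$.

Smoothing does not supply the usual conditions for fast rates. It leaves rewards and deterministic transitions unchanged, so the smallest gap can be arbitrarily small. Also, $\mathbf I(\pi^*)$ is singular whenever $\pi^*$ uses fewer than $d$ edges. Finally, neither half of the perturbation suffices alone.

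**Proposition 1.** Let $K$ be large and $\sigma=1/\log K$. Suppose that only the features, or only the core, are perturbed. For every learner there is a base instance with $d=2$, $H=3$, $A=2$, $\mathcal U=K^2$ and bounded features and core on which, with probability at least $1/4$ over the perturbation, the expected regret is at least $c\sqrt K$.

## 3 Algorithm and Main Results

### 3.1 QB-MNL Algorithm

The algorithm uses the constants
$$\beta=100\kappa^{-1}d\log(3LBKH),\qquad \chi=4dH\kappa^{-3},$$
and the grid $\Lambda=\{1600\chi2^j:0\le j\le\lceil\log_2\sqrt K\rceil\}$, whose largest element is $\lambda_{\max}$.

**Estimation of transition core.** In episode $k$, let $\hat\theta_k$ maximize the likelihood of the past transitions over $\|\theta\|\le B$. Let $\Sigma_x$ be the covariance of $\varphi_e$ for uniformly random $e\in x$. Define the Gram matrix and the quadratic bonus
$$\mathbf A_k=\frac{\beta}{8B^2}I_d+\sum_{k'<k}\sum_{h=1}^H\Sigma_{x_{k',h}},\qquad b_k(x)=\beta\operatorname{tr}(\mathbf A_k^{-1}\Sigma_x).$$
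Hats denote quantities in the model $\hat\theta_k$. Thus $\hat\pi$ is its optimal policy, $\hat\Delta$ its gap function, and $\hat V^*(\cdot)$ its optimal value function. For a function $f$ on pairs, write $f(\pi)=\hat{\mathbb E}^\pi\sum_hf(x_h)$.

**Sensitivity of the plan.** For $v\in\mathbb R^d$ let
$$\ell_v(x)=\widehat{\operatorname{Cov}}\big(\varphi_{(x,s')}^\top v,\ \hat V^*(s')\big),$$
where $s'$ follows the estimated transition at $x$. With $v$ ranging over the $2d$ vectors $\pm\sqrt{d\beta}\,\mathbf A_k^{-1/2}\mathbf e_i$, put
$$D_k=\max_v\max_\pi\big[2\ell_v(\pi)-2\ell_v(\hat\pi)-\hat\Delta(\pi)\big].\tag{1}$$
This measures how far the uncertainty in the core can change the ranking of policies.

> **Algorithm 1: Quadratic Bonus RL for the MNL Transition Model (QB-MNL)**
>
> For $k=1,\dots,K$:
> 1. Compute $\hat\theta_k$, $b_k$ and $D_k$.
> 2. For each $\lambda\in\Lambda$, compute $\pi_\lambda\in\arg\max_\pi[\hat V^\pi+\lambda b_k(\pi)]$.
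> 3. Let $\lambda_k$ be the least $\lambda\in\Lambda$ with $D_k\le\lambda b_k(\pi_\lambda)+1/K$, or $\lambda_{\max}$ if there is none.
> 4. Play $\pi_k=\pi_{\lambda_k}$.

Each maximization over policies is ordinary value iteration with a modified reward. An episode therefore needs one convex program and $2d+O(\log K)$ runs of value iteration. Quadratic bonuses appear in Luo et al. (2021), and the use of $2d$ vertices in place of an ellipsoid is due to Dani et al. (2008).

### 3.2 Regret Bound for QB-MNL Algorithm

For a smoothed instance, we say that a statement holds *with probability $1-\delta$* if the event that Assumption 2 holds and the statement fails has probability at most $\delta$. Expected regret is always conditional on the instance.

**Theorem 1 (Smoothed regret).** For every base instance and all $\sigma,\delta\in(0,1]$, with probability $1-\delta$ the regret of QB-MNL on the $\sigma$-smoothed instance satisfies
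$$\mathbb E[\mathrm{Regret}(K)]\le\mathrm{poly}\big(d,\ H,\ \log(A\,\mathcal U),\ \kappa^{-1},\ \sigma^{-1},\ \delta^{-1},\ \log K\big).$$
The polynomial is universal.

**Discussion of Theorem 1.** The theorem replaces $\sqrt K$ by a power of $\log K$, even when $\sigma$ is inverse-polynomial. Every finite MDP has logarithmic regret eventually, but the constant depends on its smallest gap, which can be exponentially small. Here the constant is polynomial, so the bound improves on $\sqrt K$ after polynomially many episodes. The algorithm uses neither $\sigma$ nor $\delta$.

### 3.3 Proof Sketch and Key Lemmas

Call a quantity *polynomial* if it has a bound of the form in Theorem 1. In particular $L$, $B$ and $\log N$ are polynomial. Let $\varepsilon=1/(K\lambda_{\max})$, and let
$$\mathcal I_\pi(v)=\max_{\pi':\,\Delta(\pi')\le\Delta(\pi)}\|v\|^2_{\mathbf I(\pi')}$$
be the information in direction $v$ available from policies at least as good as $\pi$.

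**Definition 2 (Condition number).** $\mathcal R$ is the least $R\ge1$ such that, for all $\pi$ and $v$,
$$\langle\nabla V^\pi-\nabla V^{\pi^*},v\rangle^2\le R\,\Delta(\pi)\big(\mathcal I_\pi(v)+\varepsilon\|v\|^2\big).\tag{2}$$
If no such $R$ exists, then $\mathcal R=\infty$.

Without the factor $\Delta(\pi)$, inequality (2) would follow from Cauchy–Schwarz. That factor is what separates logarithmic regret from $\sqrt K$. Theorem 1 follows at once from the next two results.

**Theorem 2.** On every instance satisfying Assumptions 1 and 2,
$$\mathbb E[\mathrm{Regret}(K)]\le C\kappa^{-6}d^3H^3\log^2(3LBKH)\,\min\{\mathcal R,\sqrt K\}.$$

**Theorem 3.** With probability $1-\delta$, the condition number of a $\sigma$-smoothed instance is polynomial.

Theorem 2 rests on two lemmas.

**Lemma 1 (Confidence).** For each $k$, the event $\mathcal G_k=\{\|\theta^*-\hat\theta_k\|^2_{\mathbf A_k}\le\beta\}$ has probability at least $1-1/K$.

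**Lemma 2 (Regret of one episode).** On $\mathcal G_k$,
$$\Delta(\pi_k)\le C\min\{\mathcal R,\sqrt K\}\big(\chi b_k(\pi_k)+1/K\big).$$

For Theorem 3, let $q_x^\pi$ be the probability that $\pi$ visits $x$. Give the edge $e\in x$ the weight $\mu_e^\pi=q_x^\pi p_e(1-p_e)$. For $y\in\mathbb R^{\mathcal E}$ and $w>0$, define the soft count
$$\rho_w(y)=\sum_e\min\{|y_e|/w,\,1\}.$$

**Lemma 3 (Spread policies are informative).** There are polynomial $m\ge H$ and $R_{\rm s}$ with the following property. For each $w\in(0,1]$, with probability $1-\delta$, every $\pi$ with $\rho_w(\mu^\pi)>m$ satisfies $w\|v\|^2\le R_{\rm s}\mathcal I_\pi(v)$ for all $v$.

**Lemma 4 (Concentrated policies are isolated).** For polynomial $m\ge1$ there is a polynomial $R_{\rm c}$ with the following property. For each $w\in[\varepsilon/2,1]$, with probability $1-\delta$, whenever $\rho_w(\mu^\pi)\le m$ and $\rho_w(\mu^{\pi^*})\le m$ we have, for all $v$,
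$$\langle\nabla V^\pi-\nabla V^{\pi^*},v\rangle^2\le R_{\rm c}\Delta(\pi)\big(\|v\|^2_{\mathbf I(\pi)}+\|v\|^2_{\mathbf I(\pi^*)}+w\|v\|^2\big).$$

For each $\pi$, we apply Lemma 4 at the smallest dyadic scale $w$ at which both policies are concentrated. Lemma 3 at scale $w/2$ then pays for the term $w\|v\|^2$.

Lemma 4 is the main step. A concentrated policy has a few heavy edges and a light tail, which may contain exponentially many edges. Feature noise isolates the heavy edges, but it averages out on the tail. For the tail we move the core while adjusting the features of the heavy edges so that their logits stay fixed. Along this path the optimal value has average curvature of order $w$, up to polynomial factors.

## 4 Conclusion

For MNL transitions, $\sqrt K$ regret does not survive an inverse-polynomial perturbation of the features and the core, however many states there are. One algorithm attains both the smoothed polylogarithmic rate and the worst-case rate in $K$.

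## Appendix A. Proof of Proposition 1

At $s_1$, a safe action leads to a deterministic path of total reward $1/6$. A risky action leads to $n=K^2$ states through edges with base feature $0$. Each of these states has one action and two successors. The *win* edge has base feature $(y,0)$ and leads to reward $1/3$. The other edge has base feature $0$ and leads to no reward. Put $\epsilon=K^{-1/2}$, and let $\varsigma$ be the logistic function.

We use the standard two-point argument. Suppose that, for fixed features, two cores have opposite optimal actions, gaps at least $c\epsilon$, and per-episode KL divergence at most $6\epsilon^2$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$. With the chain rule, it shows that the two error probabilities in any episode sum to at least $\frac12\exp(-6)$. So the regret is $\Omega(\sqrt K)$ under one of the two cores.

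*Only the features are perturbed.* Take $y=1$ and $\theta^\pm=(\pm\epsilon,1)$. Let $p_i^\pm$ be the probability of reaching state $i$ under the risky action, and let $\sigma G_i$ be the first feature coordinate of that edge. Each quantity below is a ratio of empirical means of $n$ i.i.d. variables of bounded variance, with denominator mean at least $1$. It is therefore within $O_P(1/K)$ of its limit.

- The winning probability has limit $\mathbb E\,\varsigma(\pm\epsilon+\sigma\sqrt{2+2\epsilon^2}\,Z)=\frac12\pm\Theta(\epsilon)$, where $Z$ is standard normal.
- The sum $\sum_ip_i^\pm G_i$ has limit $\pm\epsilon\sigma$. Hence the symmetrized divergence of the first transition, $2\epsilon\sigma\sum_i(p_i^+-p_i^-)G_i$, is at most $(4+o_P(1))\epsilon^2$.
- At state $i$, the two log-odds of winning differ by $2\epsilon(1+\sqrt2\sigma Z_i)$ with $Z_i$ standard normal. Hence the second transition contributes at most $\frac12\epsilon^2\sum_ip_i^+(1+\sqrt2\sigma Z_i)^2\le(\frac32+o_P(1))\epsilon^2$.

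The two-point argument thus applies with probability $1-o(1)$. One fixed sign has regret $\Omega(\sqrt K)$ with probability at least $\frac12-o(1)$.

*Only the core is perturbed.* Take $y=\epsilon/\sigma$ and $\bar\theta=0$. The winning probability is $\varsigma(\epsilon Z)$ with $Z$ standard normal. The two-point argument applies to $Z$ and $-Z$ whenever $\frac12\le|Z|\le2$. This event has probability greater than $\frac12$, so the claim follows by symmetry. ∎

## Appendix B. Proof of Theorem 2

For $\|\theta\|\le B$, each transition probability is within a factor $\kappa^{-1}$ of uniform. A variance is the least mean square deviation from a constant, so
$$\kappa\Sigma_x\preceq\mathbf C_\theta(x)\preceq\kappa^{-1}\Sigma_x.\tag{3}$$
We also have $b_k(x)\le8L^2B^2\le2/\kappa$ and $\|v\|^2_{\Sigma_x}\le\|v\|^2_{\mathbf A_k}b_k(x)/\beta$.

### B.1 Proof of Lemma 1

We use the likelihood-ratio argument of Zhang (2006). Let $\mathbf G=\mathbf A_k-\mathbf A_1$ and $\iota=\log(3LBKH)$. Let $\Psi_x$ be the log-partition function at $x$, whose Hessian is $\mathbf C_\theta(x)$. By (3), for $\|\theta\|\le B$,
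$$-\log\sum_{e\in x}\sqrt{p_e(\theta)p_e(\theta^*)}=\frac{\Psi_x(\theta)+\Psi_x(\theta^*)}2-\Psi_x\Big(\frac{\theta+\theta^*}2\Big)\ge\frac\kappa8\|\theta-\theta^*\|^2_{\Sigma_x}.$$
Let $Z(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$ on the past data. Conditioning step by step gives
$$\mathbb E\exp\Big(\tfrac12Z(\theta)+\tfrac\kappa8\|\theta-\theta^*\|_{\mathbf G}^2\Big)\le1.$$

Take a $1/(LKH)$-net of the ball with at most $\exp(d\iota)$ points. With probability $1-1/K$, the exponent above is at most $d\iota+\log K$ at every net point.

The net point $\theta$ nearest to $\hat\theta_k$ has $Z(\theta)\ge-2$, because $Z$ is $2LKH$-Lipschitz and $Z(\hat\theta_k)\ge0$. It also has $\|\theta-\hat\theta_k\|^2_{\mathbf G}\le1$. Therefore $\|\hat\theta_k-\theta^*\|^2_{\mathbf G}\le48d\iota/\kappa+2\le\beta/2$. The matrix $\mathbf A_1$ contributes at most $\beta/2$. ∎

### B.2 Linearization

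In B.2 and B.3 we assume $\mathcal G_k$, drop the index $k$, and put $v^*=\theta^*-\hat\theta$.

**Lemma 5.** Let $\theta$ lie on the segment from $\hat\theta$ to $\theta^*$, and let $\|v\|^2_{\mathbf A}\le d\beta$. For every $\pi$:

1. $\|v\|^2_{\mathbf I_\theta(\pi)}\le\chi b(\pi)$, and $b(\pi)\le4H\kappa^{-2}\,\mathbb E^\pi_{\theta^*}\sum_hb(x_h)$.
2. $|\hat V^\pi-V^\pi+\langle\nabla V^\pi,v^*\rangle|\le\chi b(\pi)$.
3. $|\langle\nabla V_\theta^\pi,v\rangle-\ell_v(\pi)|\le\chi b(\pi)+\sqrt{\chi b(\pi)\hat\Delta(\pi)}$, and $|\ell_v(\pi)|\le\sqrt{\chi b(\pi)}$.

*Proof.* Let $P,Q$ be the trajectory laws of $\pi$ under two cores on the segment, and let $f=\sum_hb(x_h)\le2H/\kappa$. The chain rule and (3) give $\mathrm{KL}(P\|Q)\le\mathbb E_Pf/(2\kappa)$. As in Foster et al. (2021), the triangle inequality applied to $\sqrt{fQ}$ and $\sqrt{fP}$ gives
$$\mathbb E_Qf\le2\mathbb E_Pf+2\|f\|_\infty\sum(\sqrt P-\sqrt Q)^2\le4H\kappa^{-2}\,\mathbb E_Pf,$$
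since the sum is at most $\mathrm{KL}(P\|Q)$. Together with (3), this proves part 1.

Let $G\in[0,1]$ be the return and $S$ the score of the trajectory. Then
$$\nabla^2V^\pi_\theta=\mathbb E\Big[G\Big(SS^\top-\sum_h\mathbf C_\theta(x_h)\Big)\Big],\qquad\mathbb E[SS^\top]=\mathbf I_\theta(\pi).$$
So the Hessian lies between $-\mathbf I_\theta(\pi)$ and $\mathbf I_\theta(\pi)$, and part 1 gives $|v^\top\nabla^2V^\pi_\theta v^*|\le\chi b(\pi)$. This proves part 2. It also shows that $|\langle\nabla V^\pi_\theta-\nabla V^\pi_{\hat\theta},v\rangle|\le\chi b(\pi)$.

Differentiating the Bellman equation shows that $\langle\nabla V^\pi_{\hat\theta},v\rangle$ equals $\ell_v(\pi)$ with $\hat V^\pi(s')$ in place of $\hat V^*(s')$. The function $\hat V^*-\hat V^\pi$ takes values in $[0,1]$, and its mean under $\pi$ at any step is at most $\hat\Delta(\pi)$. By Cauchy–Schwarz, the replacement costs at most $\sqrt{d\kappa^{-1}b(\pi)\cdot H\hat\Delta(\pi)}$. In the same way, $|\ell_v(\pi)|\le\sqrt{d\kappa^{-1}b(\pi)H}$. ∎

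### B.3 Proof of Lemma 2

Fix $\lambda\in\Lambda$ and put
$$\Gamma=\max_\pi[\lambda b(\pi)-\hat\Delta(\pi)]=\lambda b(\pi_\lambda)-\hat\Delta(\pi_\lambda)\ge0 .$$
Then $b(\pi)\le(\hat\Delta(\pi)+\Gamma)/\lambda$ for all $\pi$. Since $\lambda\ge1600\chi$, Lemma 5(3) gives
$$|\langle\nabla V_\theta^\pi,v\rangle-\ell_v(\pi)|\le(\hat\Delta(\pi)+\Gamma)/20.\tag{4}$$

*Step 1: $\Delta(\pi_\lambda)\le D+2\lambda b(\pi_\lambda)$.* Both $v^*$ and $-v^*$ lie in the convex hull of the vectors in (1). Hence $|\ell_{v^*}(\pi)-\ell_{v^*}(\hat\pi)|\le(\hat\Delta(\pi)+D)/2$. Integrate (4) along the segment with $v=v^*$, and put $V_0=\hat V^{\hat\pi}+\ell_{v^*}(\hat\pi)$. We obtain
$$|V^\pi-V_0+\hat\Delta(\pi)|\le\hat\Delta(\pi)+D/2+\Gamma .$$
Applying this to $\pi^*$ and $\pi_\lambda$ gives $\Delta(\pi_\lambda)\le D+2\hat\Delta(\pi_\lambda)+2\Gamma$, as claimed.

*Step 2: $D\le\Gamma+4\chi/\lambda$.* By Lemma 5(3),
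$$|\ell_v(\pi)|\le\lambda b(\pi)/4+\chi/\lambda\le(\hat\Delta(\pi)+\Gamma)/4+\chi/\lambda .$$
Insert this in (1).

*Step 3: if $\lambda\ge3200\chi\mathcal R$, then $D\le\bar\Gamma:=\Gamma+1/K$.* Put $\Gamma'=\max_\pi[\lambda b(\pi)-2\Delta(\pi)]+1/K$. Let $\|v\|_{\mathbf A}^2\le d\beta$, so that $\|v\|^2\le8dB^2\le\chi$. Lemma 5(1) gives
$$\mathcal I_\pi(v)+\varepsilon\|v\|^2\le\chi(2\Delta(\pi)+\Gamma')/\lambda .$$
Hence (2) yields
$$|\langle\nabla V^\pi-\nabla V^{\pi^*},v\rangle|\le(\Delta(\pi)+\Gamma')/40.\tag{5}$$
Taking $v=v^*$ and using Lemma 5(2),
$$|\hat V^{\pi^*}-\hat V^\pi-\Delta(\pi)|\le(\Delta(\pi)+\Gamma')/20 .$$
In particular $\hat\Delta(\pi^*)\le\Gamma'/20$. So for all $\pi$,
$$\hat\Delta(\pi)\le2\Delta(\pi)+\Gamma'/10,\qquad\Delta(\pi)\le2\hat\Delta(\pi)+\Gamma'.$$
The first inequality implies $\Gamma'\le2\bar\Gamma$. The second then gives $\Delta(\pi)+\Gamma'\le4(\hat\Delta(\pi)+\bar\Gamma)$. Combining (5) with (4) at $\theta=\theta^*$,
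$$|\ell_v(\pi)-\langle\nabla V^{\pi^*},v\rangle|\le(\hat\Delta(\pi)+\bar\Gamma)/4 .$$
Using this for $\pi$ and $\hat\pi$ in (1) gives $D\le\bar\Gamma$.

*Conclusion.* Recall that $\Gamma\le\lambda b(\pi_\lambda)$. If $3200\chi\mathcal R\le\lambda_{\max}$, then $\mathcal R\le\sqrt K$, and by Step 3 the test succeeds at some $\lambda_k\le6400\chi\mathcal R$. Step 1 gives $\Delta(\pi_k)\le3\lambda_kb(\pi_k)+1/K$.

Otherwise $\mathcal R>\sqrt K/2$. Either the test succeeds, or Step 2 applies at $\lambda_{\max}$. In both cases $\Delta(\pi_k)\le3\lambda_{\max}b(\pi_k)+1/\sqrt K$. ∎

### B.4 Proof of Theorem 2

We finish with the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $y_k=\beta^{-1}\sum_hb_k(x_{k,h})\le H$. Then
$$\log\frac{\det\mathbf A_{k+1}}{\det\mathbf A_k}\ge\log(1+y_k)\ge\frac{y_k}{2H}.$$
Since $\mathbf A_{K+1}\preceq(1+KH)\mathbf A_1$, we get $\sum_ky_k\le2Hd\log(1+KH)$. The event $\mathcal G_k$ is determined before episode $k$, so Lemma 5(1) gives
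$$\mathbb E\sum_k\mathbf 1_{\mathcal G_k}b_k(\pi_k)\le8H^2\kappa^{-2}\beta d\log(1+KH).$$
Now sum Lemma 2 over $k$. By Lemma 1, the episodes in which $\mathcal G_k$ fails cost at most $1$ in expectation. ∎

## Appendix C. Proof of Theorem 3

### C.1 Derivatives in the Logits

We now regard $p_e$, $q_x^\pi$, $\mu_e^\pi$ and $V^\pi$ as functions of an arbitrary logit vector $z\in\mathbb R^{\mathcal E}$. Adding a constant to all logits of one pair changes none of them. Let $V_e^\pi$ be the value of $\pi$ at the endpoint of $e$. For $e\in x$,
$$c_e^\pi:=\frac{\partial V^\pi}{\partial z_e}=q_x^\pi p_e\Big(V_e^\pi-\sum_{f\in x}p_fV_f^\pi\Big).$$

**Lemma 6.** For every policy:

1. $|c_e|\le\mu_e$, $\sum_{e\in x}c_e=0$ and $\sum_e\mu_e\le H$. Changing $z$ by at most $1/H$ in each coordinate changes $p_e$ by a factor at most $\exp(2)$, and $\mu_e$ by a factor at most $\exp(4)<55$.
2. As a function of $z_e$ alone, $V=\text{const}+\gamma p_e$ with $|\gamma|\le1$. Hence $c_e=\gamma p_e(1-p_e)$.
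3. Let $u$ vanish on $T\subseteq\mathcal E$ and satisfy $\|u\|_\infty\le1/H$. Put $n=\sum_{e\notin T}|c_e|$. Along $z+tu$, with primes denoting derivatives in $t$,
$$|V'|\le n,\qquad|V''|\le4n,\qquad|c_e'|\le2(n+|c_e|),\qquad n(t)\le\exp(4|t|)\,n(0).$$

*Proof.* Part 1 follows from the formulas and the product form of path probabilities. Part 2 holds because a pair is visited at most once, and its transition law conditioned on avoiding $e$ does not depend on $z_e$.

For part 3, let $f\in y$ and define $a_{ef}$ as follows.

- If $e$ is at an earlier step than $f$ and $q_y>0$, let $a_{ef}=\partial\log q_y/\partial z_e$.
- If $e\in y$, let $a_{ef}=\frac12\mathbf 1_{e=f}-p_e$.
- Otherwise let $a_{ef}=0$.

Differentiating the formula for $c$ gives
$$\frac{\partial^2V}{\partial z_e\partial z_f}=a_{ef}c_f+a_{fe}c_e .$$
The gradient of $\log q_y$ is a conditional expectation of the score of the earlier transitions. That score has $\ell_1$ norm at most $2(H-1)$, so $\sum_e|a_{ef}|\le2H$ for every $f$.

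Now $c_e'=\sum_{f\notin T}u_f(a_{ef}c_f+a_{fe}c_e)$. This gives the bound on $|c_e'|$, and also $\sum_{e\notin T}|c_e'|\le4n$. The other claims follow, the last by Grönwall's inequality. ∎

### C.2 Proof of Lemma 3

Condition on $\theta^*$, which is almost surely nonzero, and let $\theta^\circ=\theta^*/\|\theta^*\|$. The numbers $y_e=\varphi_e^\top\theta^\circ$ determine the transition law. They are independent Gaussians of variance $\sigma^2$. They are also independent of the feature components orthogonal to $\theta^\circ$.

*Step 1: the direction $\theta^\circ$.* Call a pair *branching* if it has at least two edges. A policy moves deterministically until its first branching pair. If no policy meets such a pair, all weights vanish and there is nothing to prove.

Otherwise, let $Y_x$ be the best value of a policy whose first branching pair is $x$. Let $x^\circ$ maximize $Y_x$, with ties broken by a fixed order, and let $\pi^\circ$ attain this value. Then $\mathbf I(\pi^\circ)\succeq\mathbf C(x^\circ)$. Moreover $\Delta(\pi^\circ)\le\Delta(\pi)$ whenever $\mu^\pi\ne0$.

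Let $\alpha=C\sqrt{\log(2N/\delta)}$. We claim that, with probability $1-\delta/2$,
$$\|\theta^\circ\|_{\mathbf C(x^\circ)}\ge\nu:=c\sqrt\kappa\,\sigma\delta/\alpha^2.\tag{6}$$

Fix $x$ and the logits of all other pairs. Let $Q=\sum_{e\in x}p_eV_e^*$, where $V_e^*$ is the optimal value at the endpoint of $e$. Then $Y_x$ equals $Q$ plus a constant. By backward induction, every other $Y_{x'}$ is a nondecreasing $1$-Lipschitz function of $Q$. So increasing $Q$ preserves the event $\{x^\circ=x\}$.

Choose $e\in x$ maximizing $V_e^*$. Then $Q$ is nondecreasing in $y_e$. Given all other logits, $\{x^\circ=x\}$ is therefore an upper half-line in $y_e$, possibly empty or the whole line.

For a standard normal $g$, an upper half-line $F$ and an interval $J$ of length $l\le1/\alpha$,
$$\Pr(g\in J\cap F,\ |g|\le\alpha)\le C\alpha l\Pr(g\in F).$$
Indeed, if $t$ belongs to the event on the left, then $[t,t+1/\alpha]\subseteq F$, and the density varies by a bounded factor within distance $1/\alpha$ of $t$.

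Apply this with $J$ centered at the value of another edge of $x$, and sum over $x$. Except with probability $\delta/4$, the numbers $(y_e)_{e\in x^\circ}$ have range at least $c\sigma\delta/\alpha$. If $x^\circ$ has at most $\alpha^2$ edges, their variance under the uniform law is then at least $c\sigma^2\delta^2/\alpha^4$.

For a pair with $j>\alpha^2$ edges, the uniform variance is $\sigma^2/j$ times a noncentral $\chi^2_{j-1}$ variable. It is at least $\sigma^2/4$ except with probability $\exp(-cj)$. A union bound over these pairs, together with (3), proves (6).

Let $v^\perp$ denote the component of $v$ orthogonal to $\theta^\circ$, and put $\nu_0=\nu/(4L)$. Since $\mathbf C(x^\circ)\preceq L^2I_d$, every unit $v$ with $\|v^\perp\|<\nu_0$ satisfies
$$\|v\|_{\mathbf I(\pi^\circ)}\ge\nu/2-L\nu_0\ge\nu_0.\tag{7}$$

*Step 2: the other directions.* Let $\pi_w$ be the best policy with $\rho_w(\mu^{\pi_w})>m$, if there is one. It is determined by $(y_e)$, on which we now condition.

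At each pair $x$, sort the edges so that $p_1\ge p_2\ge\cdots$. Match edge $j-1$ with edge $j$ for each even $j$. Give this match the weight $\min\{q_x^{\pi_w}p_j/w,1\}$.

Index all matches by $i$, with weights $a_i$ and feature differences $X_i$. Since $p_1(1-p_1)\le\sum_{j\ge2}p_j$ and the probabilities are sorted,
$$W:=\sum_ia_i\ge\rho_w(\mu^{\pi_w})/4>m/4 .$$
For any $t_1,t_2,t$ we have $p_{j-1}(t_1-t)^2+p_j(t_2-t)^2\ge p_j(t_1-t_2)^2/2$. Hence
$$\|v\|^2_{\mathbf I(\pi_w)}\ge\frac w2\sum_ia_i(X_i^\top v)^2 .$$

Fix a unit $v$ with $\|v^\perp\|\ge\nu_0$. The $X_i^\top v$ are independent Gaussians with standard deviation at least $\sigma\nu_0$. Each exceeds $\sigma\nu_0/2$ in absolute value with probability at least $0.6$. By Hoeffding's inequality, those that do have total weight at least $W/2$, except with probability $\exp(-m/200)$.

Take a union bound over a $\sigma\nu_0/(8L)$-net of these unit vectors, with
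$$m=\max\big\{H,\ 256,\ 200d\log(24L/(\sigma\nu_0))+200\log(2/\delta)\big\}.$$
Under Assumption 2 we have $\|X_i\|\le2L$. So with probability $1-\delta/2$, all unit $v$ with $\|v^\perp\|\ge\nu_0$ satisfy
$$\|v\|^2_{\mathbf I(\pi_w)}\ge\frac w2\cdot\frac m8\cdot\frac{\sigma^2\nu_0^2}{16}\ge w\sigma^2\nu_0^2.\tag{8}$$

If $\rho_w(\mu^\pi)>m$, both $\pi_w$ and $\pi^\circ$ are at least as good as $\pi$. So (7) and (8) prove the lemma with $R_{\rm s}=(\sigma\nu_0)^{-2}$. ∎

### C.3 An Isolation Lemma

The next lemma is in the spirit of Mulmuley et al. (1987) and Beier and Vöcking (2006). It allows arbitrarily small gaps and controls differences of derivatives.

Let $\omega=(\zeta,g)\in\mathbb R\times\mathbb R^{\mathcal E}$ be standard Gaussian. Let $\alpha\ge1$ satisfy $\Pr(\|\omega\|_\infty>\alpha)\le N^{-2}$. Consider the logits
$$z(\omega)=z^0+\zeta\xi+\eta g,\qquad\|\xi\|_\infty\le1/H,\qquad0<\eta\le1/(2\alpha).$$
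Let $w\in(0,1]$, let $M\ge1$ be an integer, and let $\mathcal P$ be a fixed nonempty set of policies with
$$\rho_w\big(c^\pi(z(\omega))\big)\le M\qquad\text{for all }\pi\in\mathcal P\text{ and }\|\omega\|_\infty\le2\alpha.\tag{9}$$
In this subsection, $\pi^*$, $c^*=c^{\pi^*}$ and $\Delta$ refer to the optimum within $\mathcal P$.

Divide $(w,2w)$ into $M+1$ equal open intervals, with midpoints $\vartheta_j$. Put $T_j=\{e:|c_e^*|>\vartheta_j\}$. Call $j$ *free* if its interval contains no $|c_e^*|$. Where (9) applies, at most $M$ edges have $|c_e^*|>w$, so some $j$ is free. Let $T^*=T_j$ for the least free $j$. Then $|T^*|\le M$.

**Lemma 7.** For large enough absolute constants $C_1,C_2$, let
$$R_1=\frac{C_1\alpha M\log(3/w)}{\eta\delta},\qquad R_2=\frac{C_2M^5R_1}{\delta}.$$
Outside an event of probability $2\delta$, if $\|\omega\|_\infty\le\alpha$ then every $\pi\in\mathcal P$ satisfies
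$$(c_e^\pi-c_e^*)^2\le R_1\Delta(\pi)\,(w+|c_e^\pi|+|c_e^*|)\quad\text{for all }e,\tag{10}$$
$$\Big(\sum_{e\notin T^*}(c_e^\pi-c_e^*)\xi_e\Big)^2\le R_2\,w\,\Delta(\pi)\quad\text{if }\Delta(\pi)\le w/R_2.\tag{11}$$

*Proof.* **Step 1: single edges.** Fix an edge $e$ of a branching pair, since otherwise $c_e=0$. Vary only $g_e$. Write $V^\pi=\text{const}+\gamma^\pi p_e$ as in Lemma 6(2).

Let $k_0$ be the value of $p_e(1-p_e)$ at $g_e=0$, and put $\tilde c^\pi=\gamma^\pi k_0$. For $|g_e|\le2\alpha$, the ratio $p_e(1-p_e)/k_0$ lies in $[1/3,3]$. The optimal slope $\gamma^*$ is nondecreasing in $g_e$. Hence so is
$$\psi_e=\operatorname{arsinh}(\tilde c^*/w).$$

We have $|\psi_e|\le\log(3/w)\min\{|\tilde c^*|/w,1\}$. Use (9) on $\{\|\omega\|_\infty\le\alpha\}$ and Cauchy–Schwarz on its complement to get
$$\sum_e\mathbb E[g_e\psi_e]\le4\alpha M\log(3/w).$$
Let $R=C\alpha M\log(3/w)/\delta\ge\alpha$. By Lemma 8(2) in Appendix E, outside an event of probability $\delta$, if $\|\omega\|_\infty\le\alpha$ then
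$$\psi_e(g_e+s)-\psi_e(g_e-s)\le Rs\qquad\text{for all }e\text{ and }0<s\le1/\alpha .$$

Take $s=y/R$ with $y\in(0,1]$, and let $\pi^\pm$ be optimal at $g_e\pm s$. The mean value theorem for $\sinh$ gives $|\tilde c^{\pi^\pm}-\tilde c^*|\le3y(w+|\tilde c^*|)$. Comparing $\pi$ with $\pi^+$ at $g_e$ and at $g_e+s$ gives
$$(\gamma^\pi-\gamma^{\pi^+})\big(p_e(g_e+s)-p_e(g_e)\big)\le\Delta(\pi).$$
The second factor is at least $\eta sk_0/3$. Arguing symmetrically with $\pi^-$, we obtain
$$|\tilde c^\pi-\tilde c^*|\le3y(w+|\tilde c^*|)+\frac{3R\,\Delta(\pi)}{\eta y}.$$
If $\tilde c^\pi\ne\tilde c^*$, choose $y=|\tilde c^\pi-\tilde c^*|/\big(6(w+|\tilde c^\pi|+|\tilde c^*|)\big)$. This gives (10) for $\tilde c$ with constant $36R/\eta$. Passing from $\tilde c$ to $c_e$ costs a factor $9$.

We record two elementary consequences of (10). Write $[c]=\min\{|c|,2w\}$. Then
$$\big([c_e^\pi]-[c_e^*]\big)^2\le7wR_1\Delta(\pi),\tag{12}$$
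$$|c_e^*|\le2w\ \Longrightarrow\ |c_e^\pi|\le4w+7R_1\Delta(\pi).\tag{13}$$
For (12), we may assume that one of the two magnitudes is at most $2w$. With $y=|c_e^\pi-c_e^*|$, use $\min\{y,2w\}^2(5w+y)\le7wy^2$. For (13), if $|c_e^\pi|>4w$ then (10) gives $|c_e^\pi|^2/4\le\frac74R_1\Delta(\pi)|c_e^\pi|$.

**Step 2: lines that fix the heavy logits.** Fix $j$ and a set $T$ with $|T|\le M$. Call $\omega$ *bad* if all of the following hold:

- $\|\omega\|_\infty\le\alpha$ and (10) holds for all $\pi\in\mathcal P$;
- $j$ is free and $T_j=T$;
- (11) fails for some $\pi\in\mathcal P$, with $T$ in place of $T^*$.

Consider the lines in $\omega$-space with direction $(1,-\xi\mathbf 1_T/\eta)$, parametrized by $t=\zeta$. Along such a line, $z$ moves with velocity $u=\xi\mathbf 1_{T^c}$. So Lemma 6(3) applies with $n^\pi=\sum_{e\notin T}|c_e^\pi|$.

Cut each line into cells of length $r=1/(C_3M^3R_1)$, where $C_3$ is a large absolute constant. Let $J$ be a cell containing a bad point. The direction has $\ell_1$ norm at most $2M/\eta$, and $R_1\ge\alpha M/\eta$. Hence the tripled cell $3J$ lies in $\{\|\omega\|_\infty\le2\alpha\}$, and the Gaussian density varies by a bounded factor on $J$.

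At a bad point, (9) and (13) give
$$n^{\pi^*}\le2Mw,\qquad n^\pi\le M\big(4w+7R_1\Delta(\pi)\big)\quad(\pi\in\mathcal P).\tag{14}$$

**Step 3: $T_j=T$ throughout $J$.** Let $t\in J$ be bad, and let $\pi'$ be optimal at another point $t'\in J$. All quantities are evaluated at $t$ unless stated otherwise. By Lemma 6(3), $\Delta(\pi')\le2r(n^{\pi^*}+n^{\pi'})$. With (14), this gives
$$\Delta(\pi')\le24rMw,\qquad n^{\pi'}\le11Mw .$$
By (12), for every $e$,
$$\big|[c_e^{\pi'}]-[c_e^*]\big|\le\frac wM\sqrt{168/C_3}.$$
By Lemma 6(3), $[c_e^{\pi'}]$ changes by at most $2r(22Mw+2w)$ between $t$ and $t'$.

For large $C_3$, these two errors sum to less than $w/(2M+2)$, the half-length of the free interval. So no $|c_e^*|$ changes sides of $\vartheta_j$, and $T_j=T$ at $t'$.

**Step 4: few points of $J$ are bad.** Let $\mathcal Q$ consist of the policies in $\mathcal P$ with $n^\pi\le11Mw$ somewhere on $J$. They satisfy $n^\pi\le22Mw$ on $3J$. Let $t_J$ be the center of $J$. For $\pi\in\mathcal Q$, Lemma 6(3) shows that
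$$f_\pi(t)=V^\pi(t)+44Mw(t-t_J)^2$$
is convex and $CMw$-Lipschitz on $3J$. So is $F=\max_{\pi\in\mathcal Q}f_\pi$. Let $F'$ be a nondecreasing choice of subgradient, bounded by $CMw$.

Put $\lambda=R_2w/4$. By Lemma 8(1), all $t\in J$ outside a set of length $CM/R_2$ satisfy
$$F'(t+s)-F'(t-s)\le\lambda s\qquad(0<s\le r).\tag{15}$$

Suppose a bad point $t$ satisfies (15), and let $\pi$ violate (11) there. By (14), both $\pi$ and $\pi^*$ belong to $\mathcal Q$. Hence $F(t)=f_{\pi^*}(t)=f_\pi(t)+\Delta(\pi)$. Convexity and $f_\pi\le F$ give
$$F'(t-s)-\Delta(\pi)/s\le f_\pi'(t)\le F'(t+s)+\Delta(\pi)/s .$$
The same holds for $\pi^*$ with gap zero. Therefore
$$\Big|\sum_{e\notin T}(c_e^\pi-c_e^*)\xi_e\Big|=|f_\pi'(t)-f_{\pi^*}'(t)|\le\lambda s+\Delta(\pi)/s .$$
Take $s=\sqrt{\Delta(\pi)/\lambda}\le2/R_2\le r$, or let $s\downarrow0$ if the gap is zero. This yields (11), a contradiction. So the bad points occupy at most a fraction $CM/(R_2r)$ of $J$.

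**Step 5: summation.** By Steps 2–4 and Fubini's theorem,
$$\Pr(\omega\text{ is bad for }(j,T))\le\frac{CM}{R_2r}\Pr(T_j=T).$$
For fixed $j$, the events $\{T_j=T\}$ are disjoint. So summing over $T$ costs nothing. Summing also over the $M+1$ values of $j$ gives at most $CC_3M^5R_1/R_2$, which is at most $\delta$ for large $C_2$. ∎

### C.4 Proof of Lemma 4

*Step 1: splitting the noise.* Let $\delta'=\delta/(2d+2)$. Choose $\alpha\ge1$ of order $\sqrt{\log(dN/\delta)}$ so that $d(N+1)$ standard normals all lie in $[-\alpha,\alpha]$ except with probability $\min\{\delta',N^{-2}\}$. Put
$$\tau=\frac{\delta'\sigma}{10\,\alpha dHLB}.$$
Split the perturbation into two independent Gaussian stages:
$$\varphi_e=\varphi_e'+\tau g_e,\qquad\theta^*=\theta'+\tau\zeta .$$
Here $g_e$ and $\zeta$ are standard Gaussian vectors in $\mathbb R^d$, and the first stage has variance $\sigma^2-\tau^2\ge\sigma^2/4$.

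Condition on the first stage. Except with probability $\delta'$, we have $\|\theta'\|\ge\delta'\sigma/2$. Use orthonormal coordinates in which $\theta'$ has equal positive entries. Except with probability $\delta'$, all second-stage coordinates lie in $[-\alpha,\alpha]$. We may assume $\|\varphi_e'\|\le2L$ and $\|\theta'\|\le2B$, since otherwise that event is incompatible with Assumption 2.

Let $z_e'=\varphi_e'^\top\theta'$. Whenever all second-stage coordinates lie in $[-2\alpha,2\alpha]$, the true logits $z$ and the coordinates of the core satisfy
$$\|z-z'\|_\infty\le\frac1H,\qquad\frac{\delta'\sigma}{4\sqrt d}\le\theta_j^*\le3B .$$
Define
$$\mathcal P=\{\pi:\rho_w(\mu^\pi(z'))\le55m\},\qquad M=\lceil55^2m\rceil .$$
This class does not depend on the second stage. By Lemma 6(1), in the range above it contains every policy with $\rho_w(\mu^\pi(z))\le m$, and all its members satisfy $\rho_w(c^\pi(z))\le M$. If $\mathcal P$ is empty, there is nothing to prove.

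*Step 2: applying Lemma 7 in each coordinate.* For $e\in x$, let $\tilde\varphi_e=\varphi_e-\sum_{f\in x}p_f(z')\varphi_f$. Fix a coordinate $i$ and choose $j\ne i$. Condition on all second-stage coordinates except $\zeta_i$ and $(g_{e,j})_e$, with values in $[-\alpha,\alpha]$.

Then $\tilde\varphi_{e,i}$ and $\theta_j^*$ are fixed. Up to a constant within each pair,
$$z_e=z_e^0+\zeta_i\,\tau\tilde\varphi_{e,i}+\tau\theta_j^*\,g_{e,j}.$$
So Lemma 7 applies with $\xi_e=\tau\tilde\varphi_{e,i}$, $\eta=\tau\theta_j^*$ and confidence parameter $\delta'$. Its conclusions remain true when $R_1$ and $R_2$ are increased. We may thus use common polynomial values, obtained from the lower bound on $\theta_j^*$.

The set $T^*$ depends only on $\mathcal P$ and the transition law, so it is the same for every $i$. With total failure probability $(2d+2)\delta'=\delta$, every $\pi\in\mathcal P$ satisfies (10) and
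$$\Big\|\sum_{e\notin T^*}(c_e^\pi-c_e^*)\tilde\varphi_e\Big\|^2\le d\tau^{-2}R_2\,w\Delta(\pi)\quad\text{if }\Delta(\pi)\le w/R_2.\tag{16}$$

*Step 3: assembling the gradient.* Let $\pi$ and the globally optimal policy both have soft count at most $m$. Both then lie in $\mathcal P$, so the optimum within $\mathcal P$ is the global one. Since $\sum_{e\in x}c_e=0$,
$$\nabla V^\pi-\nabla V^{\pi^*}=\sum_e(c_e^\pi-c_e^*)\tilde\varphi_e .$$
By Lemma 6(1), at each pair $x$,
$$\sum_{e\in x}p_e(z)(\tilde\varphi_e^\top v)^2\le C\operatorname{Var}_{p(z')}(\varphi^\top v)\le C\operatorname{Var}_{p(z)}(\varphi^\top v).$$
Hence $\sum_e\mu_e^\pi(\tilde\varphi_e^\top v)^2\le C\|v\|^2_{\mathbf I(\pi)}$. For any set $S$ of at most $2M$ edges, Cauchy–Schwarz, (10) and $|c_e|\le\mu_e$ now give
$$\Big(\sum_{e\in S}(c_e^\pi-c_e^*)\tilde\varphi_e^\top v\Big)^2\le CM^2L^2R_1\Delta(\pi)\big(\|v\|^2_{\mathbf I(\pi)}+\|v\|^2_{\mathbf I(\pi^*)}+w\|v\|^2\big).$$

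It remains to choose $S$ and bound the other edges.

- If $\Delta(\pi)\le w/R_2$, take $S=T^*$ and use (16).
- Otherwise take $S=\{e:\max\{|c_e^\pi|,|c_e^*|\}>w\}$. The other edges contribute a vector of norm at most $4LMw$. Its squared norm is at most $16L^2M^2R_2\,w\Delta(\pi)$.

In both cases the lemma holds with a polynomial $R_{\rm c}$. ∎

### C.5 Proof of Theorem 3

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Apply Lemmas 3 and 4 at each of the scales $w=1,\frac12,\dots,2^{-J}$. Use confidence parameter $\delta/(2J+2)$ and the value of $m$ from Lemma 3. All their conclusions hold together with probability $1-\delta$.

Fix $\pi$. Let $w$ be the smallest of these scales at which $\rho_w(\mu^\pi)\le m$ and $\rho_w(\mu^{\pi^*})\le m$. Such a scale exists, because $\rho_1(\mu)\le H\le m$.

If $w=2^{-J}$, then $w\|v\|^2\le\varepsilon\|v\|^2$. Otherwise one of the two policies has soft count greater than $m$ at scale $w/2$. Lemma 3 then gives $w\|v\|^2\le2R_{\rm s}\mathcal I_\pi(v)$.

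Both $\|v\|^2_{\mathbf I(\pi)}$ and $\|v\|^2_{\mathbf I(\pi^*)}$ are at most $\mathcal I_\pi(v)$. So Lemma 4 yields (2) with $R=2R_{\rm c}(1+R_{\rm s})$, which is polynomial. ∎

## Appendix D. Limitations

The polynomial in Theorem 1 has large degree. We have not optimized it, and we report no experiments. The guarantee holds with high probability over the perturbation and depends polynomially on $1/\delta$, so it does not give a polylogarithmic bound in expectation over the perturbation. The proof uses a fixed initial state, a core shared across steps, and feature noise that is independent across steps. As in earlier work on this model, we assume realizability and known reachable sets, and value iteration takes time proportional to the number of accessible edges.

## Appendix E. Additional Lemmas

The following is a form of the Hardy–Littlewood maximal inequality.

**Lemma 8.** Let $\psi$ be bounded and nondecreasing. Call $t$ *$(R,r)$-steep* if $\psi(t+s)-\psi(t-s)>Rs$ for some $0<s\le r$.

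1. If $J$ is an interval of length $r$, its $(R,r)$-steep points have outer measure at most $10(\sup_{3J}\psi-\inf_{3J}\psi)/R$, where $3J$ is the closed concentric interval of length $3r$.
2. If $g$ is standard normal and $\alpha\ge1$, then
$$\Pr\big(|g|\le\alpha,\ g\text{ is }(R,1/\alpha)\text{-steep}\big)\le C\,\mathbb E[g\psi(g)]/R .$$

*Proof.* Each steep point is the center of a closed interval $I$ across which $\psi$ increases by more than $R|I|/2$. By Vitali's covering lemma, there is a disjoint family of these intervals whose fivefold dilates cover the steep points. Summing their lengths proves part 1.

In part 2, the normal density $\phi$ varies by a bounded factor on each $5I$. So the Gaussian measure of $5I$ is at most $CR^{-1}\int_I\phi\,d\psi$. Sum over the family and integrate by parts, which gives $\int\phi\,d\psi=\mathbb E[g\psi(g)]$. ∎
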